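\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniformly Valid and Rate-Optimal Estimation\\ of Generalized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized optimal transport gives the sharp upper bound on an expectation when overlapping marginals are identified and independence restrictions are imposed. Its existing estimator is uniformly valid and pointwise consistent, but has no general rate of convergence from above. We construct an estimator that is always consistent and falls below the sharp bound with probability at most $n^{-2}$. On a cube, with an $\alpha$-H\"older cost, $s$-H\"older identified densities and a positivity condition, it converges at a polynomial rate under any collection of restrictions. For any pattern of marginals, combined with instruments that are independent of latent vectors, it attains the exponent
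$$\min\Big\{\frac{s}{2s+m},\ \frac{s+\alpha}{2s+k}\Big\}$$
without knowing $s$. Here $k$ is the dimension of the largest identified marginal and $m$ that of the largest overlap or instrument. No estimator, valid or not, has a better exponent when the first term is the smaller one, or when two of the constraints each involve at least $k$ variables.
\end{abstract}

\section{Introduction}

Economic data rarely reveal the joint distribution of all the variables in a model. An experiment and a survey may share only some of their variables \citep{ACI}, and an incomplete model may say no more about a latent variable than that it is independent of an instrument (cf.\ \citealp{GH}). What the data then identify is the largest and the smallest value of a parameter over all compatible distributions. A useful estimate of the largest value should not fall below it, or it would rule out parameters that the model allows. It should not lie far above it either.

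\citet{V25} calls this maximization \emph{generalized optimal transport} (GOT). His main result, Theorem 3.3, gives an estimator whose error lies between $-O_\P(\gamma_n/\sqrt n)$ and $O_\P(\gamma_n/\sqrt n)+\Delta(\gamma_n)$, where $\gamma_n\to\infty$ is a tuning parameter. The bias $\Delta$ vanishes at each distribution, but at an unknown rate. His Remark 4.3 names two obstacles to finding a rate beyond classical optimal transport: independence restrictions complicate the dual feasible set, and no general regularity theory exists for the dual potentials. The revision \citep{V26} adds confidence bounds and shows that the estimator is uniformly consistent on classes compact in total variation whenever any estimator is. That result is also qualitative.

This paper supplies the missing rate. We construct one estimator, with no smoothness level or radius to choose, that has four properties. (i) It is valid in finite samples under every distribution. (ii) It obeys Voronin's upper bound at the best value of $\gamma_n$, up to a logarithm. (iii) Under smoothness and positivity conditions on a cube, it converges uniformly at a polynomial rate for every collection of marginals and independence restrictions. (iv) If the independence restrictions, when present, concern latent vectors, it attains the exponent
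\begin{equation}\label{rho}
\rho\equiv\min\Big\{\frac{s}{2s+m},\ \frac{s+\alpha}{2s+k}\Big\}.
\end{equation}
The total number of variables does not enter $\rho$, and neither does the presence of cycles among the marginals. We prove a matching lower bound, pattern by pattern, whenever the first term in \eqref{rho} is the smaller one or two constraints each involve at least $k$ variables. In these cases validity under all distributions costs nothing in the exponent. Properties (i) and (ii) follow from standard tools. The contribution is (iii), (iv) and the lower bound.

The proofs address the two obstacles in turn. A triangular correction of marginals shows that the value of GOT is H\"older-stable under arbitrary independence restrictions. We then show that the potentials, although they can be discontinuous, have all moments and have small mixed differences in any $m+1$ coordinates. This is enough regularity to yield \eqref{rho}.

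Our estimator builds on the idea of \citet{JLS} that a feasible dual solution, learned on one fold and averaged on another, gives a valid bound. For two disjoint marginals, \citet{MNW} find the minimax rate without smoothness. The exponent $(s+1)/(2s+k)$ for the Wasserstein-1 distance appears in \citet{L} and \citet{NWB}. The closest rate result that we know is that of \citet{LGBG}. They treat two marginals $(Y(0),Z)$ and $(Y(1),Z)$ and obtain the exponent $s/(2s+k)$ for Lipschitz costs, which \eqref{rho} strictly improves for $s\ge1$. They also obtain faster rates for the quadratic cost with regular potentials, which we do not pursue. \citet{GKZ} prove dual attainment for overlapping marginals under a positivity condition like ours. For three variables with pairwise product marginals they prove boundedness of the potentials and give a discontinuous example. Our moment bound uses the hypergraph removal lemma of Gowers and of Nagle, R\"odl, Schacht and Skokan, in the form of \citet{T}. Our lower bound uses the moment matching method of \citet{LNS}, brought to transport by \citet{L} and \citet{NWR}, with a reweighting of the priors as in \citet{WY}.

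Section \ref{s:setup} describes the model. Section \ref{s:est} constructs the estimator and states the main results. Section \ref{s:bias} develops the stability and regularity theory behind them. Proofs are in the appendices.

\section{Setup and identification}\label{s:setup}

The vector $T$ has law $\P$ on a known compact set $\T\subseteq[0,1]^d$, and $b:\T\to\mathbb R$ is a known continuous cost. For a measure $\pi$, we write $\pi f=\int f\,d\pi$, and $\pi_A$ is the marginal on the coordinates $A\subseteq[d]$. Lebesgue measure is $\lambda$, and $\|\cdot\|_1$ denotes both the $L^1$ norm and the total variation norm.

The marginals $\P_I$, $I\in\mathcal I$, are identified. Here $\mathcal I$ is a non-empty family of non-empty sets, none contained in another. The model may also impose finitely many restrictions $T_U\perp T_V$, where $U,V$ are disjoint and non-empty and $V$ lies in an identified set. We list all these conditions as \emph{blocks} $(U_l,V_l)$, $l\in[L]$, and put $W_l=U_l\cup V_l$. An identified set gives the \emph{marginal block} $(\emptyset,I)$, and a restriction gives the \emph{independence block} $(U,V)$. Let $\mathcal P$ be the set of all laws on $\T$ that satisfy the independence restrictions. For $\P\in\mathcal P$, let $\Pi(\P)$ be the set of laws $\pi$ on $\T$ with $\pi_{W_l}=\pi_{U_l}\otimes\P_{V_l}$ for all $l$. The sharp upper bound is
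\[
\text{(GOT)}:\qquad \beta(\P)\equiv\max_{\pi\in\Pi(\P)}\pi b .
\]
This is the setting of Theorem 3.3 in \citet{V25}; Remark \ref{r:cost} covers estimated costs. The two dimensions in \eqref{rho} are
\[
k\equiv\max_{I\in\mathcal I}|I|,\qquad
m\equiv\max\Big\{\max_{I\ne I'\in\mathcal I}|I\cap I'|,\ \max_{l:\,U_l\ne\emptyset}|V_l|\Big\},
\]
where an empty maximum is $0$.

\subsection{Examples}

\begin{example}[Combining datasets]\label{e:data}
Each dataset records $k$ of the $d$ variables, and the largest number of variables shared by two datasets is $m$. Multimarginal transport has $m=0$. Conditional transport given $Z$ has $m=\dim Z$. The chain $\{1,2\},\{2,3\}$ has $(k,m)=(2,1)$, and so does the family of all pairs among $d\ge3$ variables.
\end{example}

\begin{example}[Continuous instrument]\label{e:iv}
Let $T=(Y,Z,U)$, where the law of $(Y,Z)$ is identified and the latent vector $U$ is independent of $Z$. With $b=-\dist(Y,G(U,Z))$, the number $-\beta(\P)$ is the least expected violation of the model $Y\in G(U,Z)$. Here $k=\dim Y+\dim Z$ and $m=\dim Z$.
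\end{example}

\subsection{Smoothness and latent variables}

The next two assumptions are used only for rates. The norm $\|f\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-H\"older constants of the top derivatives. Distances are in the maximum norm.

\begin{ass}\label{a:smooth}
$\T=[0,1]^d$, and for some $\alpha\in(0,1]$, $s\ge\alpha$ and $H\ge2$: i) $\|b\|_{C^\alpha}\le H$; ii) each $\P_I$, $I\in\mathcal I$, has a density $p_I$ with $\|p_I\|_{C^s}\le H$; iii) some law in $\Pi(\P)$ has a density $p$ with $H^{-1}\le p\le H$.
\end{ass}

Let $\mathcal P(s,H)$ be the set of $\P\in\mathcal P$ that satisfy ii) and iii). Nothing is assumed about optimal plans or potentials. In Example \ref{e:iv}, iii) just says that the density of $(Y,Z)$ lies in $[H^{-1},H]$.

\begin{ass}\label{a:latent}
The non-empty sets $U_l$ are pairwise equal or disjoint, and they meet no identified set.
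\end{ass}

Assumption \ref{a:latent} holds in both examples. It allows any family $\mathcal I$, several latent vectors, and several overlapping instruments for each of them.

\section{Estimation}\label{s:est}

\begin{ass}\label{a:data}
There are two independent folds of data. For each $I\in\mathcal I$, each fold contains $n\ge3$ i.i.d.\ draws from $\P_I$.
\end{ass}

This covers both a common sample and separate datasets. For each block, fix an identified set containing $V_l$. Let $\P_{ln}$ and $\P'_{ln}$ be the resulting empirical laws of $T_{V_l}$ in the first and second fold.

\subsection{Duality and certificates}

Fix H\"older-continuous characteristic kernels $K_l$ on $[0,1]^{W_l}$, such as the exponential or Mat\'ern kernels. Define $a(t)=(a_l(t))_l\in\bigoplus_lL^2([0,1]^{W_l})$ by
\[
a_l(t)=K_l(\cdot,t_{W_l})-\int K_l(\cdot,(t_{U_l},v))\,d\P_{V_l}(v).
\]
A law $\pi$ belongs to $\Pi(\P)$ if and only if $\pi a=0$. The regularization bias is
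\[
\Delta(\P;\gamma)\equiv\inf_{\|x\|\le\gamma}\max_{t\in\T}\{b(t)-\langle a(t),x\rangle\}-\beta(\P).
\]
This is the bias of \citet{V25} with a positive part dropped, so it is no larger than his, up to a fixed rescaling of $\gamma$. As in that paper,
\begin{equation}\label{delta}
\Delta(\P;\gamma)\downarrow0\quad\text{as }\gamma\to\infty .
\end{equation}
Indeed, the minimax theorem gives $\beta+\Delta=\max_\pi\{\pi b-\gamma\|\pi a\|\}$ over laws on $\T$. The maximizers satisfy $\|\pi a\|\le2\|b\|_\infty/\gamma$, so their weak limit points lie in $\Pi(\P)$.

A \emph{level-$j$ step function} is constant on each dyadic cell of side $2^{-j}$. Set
\[
N=\lceil\log n\rceil,\qquad J=N^2,\qquad
\tau=\Big(\frac2n\log\big(2L(N^2+1)2^{dJ}n^2\big)\Big)^{1/2}\asymp\frac{\log n}{\sqrt n}.
\]

\begin{definition}
A \emph{certificate} is a family $g=(g_l)_{l\in[L]}$ of level-$J$ step functions $g_l(t_{U_l},t_{V_l})$ with $\sum_lg_l\ge b$ on $\T$.
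\end{definition}

Integrating against any $\pi\in\Pi(\P)$ shows that every certificate satisfies
\begin{equation}\label{weak}
\beta(\P)\le\mathcal L(g)\equiv\sum_l\max_u\P_{V_l}g_l(u,\cdot).
\end{equation}

\subsection{Passing to confidence regions}

We learn one certificate for each $\sigma\in\Sigma\equiv\{0,\frac1N,\frac2N,\dots,N\}$. Let $\CC^0_l$ be the set of laws $Q$ on $[0,1]^{V_l}$ with
\[
\sup_{w,u}\big|(Q-\P_{ln})K_l(w,(u,\cdot))\big|\le N/\sqrt n .
\]
For $\sigma>0$, let $\CC^\sigma_l$ be the set of laws $Q$ that have a density $q$ with $\|q\|_{C^\sigma}\le N$ and satisfy
\begin{equation}\label{rect}
|Q(R)-\P_{ln}(R)|\le N^2\big(\sqrt{\lambda(R)/n}+1/n\big)\quad\text{for all axis-parallel rectangles }R .
\end{equation}
Long thin rectangles matter here, because potentials can be rough in $m$ coordinates at a time. Define
\[
\RR_\sigma(g)\equiv\sum_l\Big\{\sup_{Q\in\CC_l^\sigma}\max_uQg_l(u,\cdot)+2\tau\|g_l\|_\infty\Big\}.
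\]
Let $\hat g^\sigma$ be a certificate that minimizes $\RR_\sigma$ to within $1/n$.\footnote{For definiteness, take the first such certificate in a fixed enumeration of those with rational values. If some $\CC^\sigma_l$ is empty or the infimum is $-\infty$, take the first certificate in the enumeration.} The second fold then selects among these candidates:
\[
\hat\beta_n\equiv\min_{\sigma\in\Sigma}\ \sum_l\Big\{\max_u\P'_{ln}\hat g^\sigma_l(u,\cdot)+\tau\|\hat g_l^\sigma\|_\infty\Big\}.
\]

\subsection{Uniform validity and rates}

\begin{theorem}\label{t:main}
Suppose Assumption \ref{a:data} holds, and fix $\eta>0$.
\begin{itemize}
\item[(i)] For every $n\ge3$ and $\P\in\mathcal P$, $\ \Pr[\hat\beta_n<\beta(\P)]\le n^{-2}$.
\end{itemize}
Moreover, there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\P\in\mathcal P$, the following hold with probability at least $1-3n^{-2}$.
\begin{itemize}
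\item[(ii)] Without further assumptions,
\[
0\le\hat\beta_n-\beta(\P)\le\inf_{\gamma\ge1}\Big\{\Delta(\P;\gamma)+C\gamma\frac{\log n}{\sqrt n}\Big\}.
\]
\item[(iii)] Under Assumption \ref{a:smooth},
\[
0\le\hat\beta_n-\beta(\P)\le C(\log n)^2\,n^{-\alpha/(2\alpha+2d)} .
\]
\item[(iv)] Under Assumptions \ref{a:smooth} and \ref{a:latent},
\[
0\le\hat\beta_n-\beta(\P)\le C(\log n)^{2k+2}\,n^{-\rho}+Cn^{-1/2+\eta}.
\]
\end{itemize}
The constants depend only on $d$, the blocks, the kernels and $\|b\|_\infty$, and in (iii) and (iv) on $\alpha,s,H,\eta$.
\end{theorem}

\begin{remark}
By (ii), \eqref{delta} and the Borel--Cantelli lemma, $\hat\beta_n\to\beta(\P)$ almost surely for every $\P\in\mathcal P$. So (i) and (ii) give the validity and consistency in Theorem 3.3 of \citet{V25}. They also give the uniform consistency property of \citet{V26}. If a class that is compact in total variation admits a uniformly consistent estimator, then $\beta$ is continuous on it. Since $\beta+\Delta(\cdot;\gamma)$ is continuous too, Dini's theorem makes \eqref{delta} uniform on the class.
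\end{remark}

\begin{remark}\label{r:cost}
Suppose $b$ is replaced by an estimate from the first fold with uniform error $\delta^b$. Adding $\delta^b$ to one component turns a certificate for either cost into a certificate for the other. So every bound in Theorem \ref{t:main} remains true up to an additional error $(1+2\tau)\delta^b$.
\end{remark}

\subsection{Optimality}

\begin{theorem}\label{t:lower}
Let $\T=[0,1]^d$, $\alpha\in(0,1]$, $s\ge\alpha$ and $H\ge2$. Suppose that Assumption \ref{a:latent} holds, and that in each independence block $V_l$ is a proper subset of an identified set. Suppose also that
\[
\text{(a) }\ \rho=\frac s{2s+m},\qquad\text{or}\qquad\text{(b) two distinct blocks have }|W_l|\ge k .
\]
Then for every $\eta>0$ there are costs $b_n$ with $\|b_n\|_{C^\alpha}\le H$ for which
\[
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\sup_{\P\in\mathcal P(s,H)}\Pr\big[|\tilde\beta-\beta(\P)|\ge n^{-\rho-\eta}\big]\ge\frac12 .
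\]
The infimum is over all functions of $2n|\mathcal I|$ independent draws of the whole vector $T$. In case (a) the cost does not depend on $n$.
\end{theorem}

\begin{remark}
Condition (a) holds whenever $k-m\le2\alpha$. The exponent $\rho$ is therefore minimax over H\"older costs in Example \ref{e:data} with at least two datasets, and in Example \ref{e:iv} if $\dim Y\le\max\{2\alpha,\dim U\}$. For instance, with Lipschitz costs and all pairwise marginals of $d\ge3$ variables, it is $s/(2s+1)$, the exponent of \emph{univariate} density estimation.
\end{remark}

\begin{remark}
We do not claim that the exponent in (iii) is optimal. Nor do we claim that $\rho$ is optimal when (a) and (b) both fail, since transport costs can then adapt to the smaller marginal \citep{HSM}. The results are statistical. The grid is far finer than one would use in practice, and the constant in (iv) inherits the very large bounds of the removal lemma.
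\end{remark}

\section{Characterization of the bias}\label{s:bias}

The dual of minimizing $\RR_\sigma$ is a maximization of $\pi b$ over measures that nearly satisfy the constraints of (GOT). So the bias depends on how much such measures can gain.

\subsection{Arbitrary restrictions}

\begin{definition}
A finite measure $\pi\ge0$ is a \emph{$(\delta,\epsilon)$-plan} for $\P$ if for each $l$ there are a law $\mu_l$ on $[0,1]^{U_l}$ and probability densities $q_{l,u}$ on $[0,1]^{V_l}$ such that
\[
\sup_u\|q_{l,u}-p_{V_l}\|_\infty\le\delta,\qquad\big\|\pi_{W_l}-\mu_l(du)\,q_{l,u}(v)\,dv\big\|_1\le\epsilon .
\]
\end{definition}

\begin{prop}\label{p:stab}
Under Assumption \ref{a:smooth}, every $(\delta,\epsilon)$-plan with $\epsilon\le1$ satisfies
\[
\pi b\le\beta(\P)+C\big(\delta+\epsilon^{\alpha/(\alpha+d)}\big).
\]
\end{prop}

\subsection{Regularity of the potentials}

With overlapping marginals, potentials need not inherit the continuity of the cost. We replace continuity by two weaker properties. The first comes from the following lemma, whose constant does not depend on the sizes of the spaces.

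\begin{lemma}\label{l:int}
Let $\nu$ be a product of $d$ probability measures with full support on finite sets, and let $p$ be a $\nu$-density with $H^{-1}\le p\le H$. Let $\mathcal A$ be a non-empty family of subsets of $[d]$ that is closed under taking subsets. Let $\pi$ be a law with the same $A$-marginal as $p\nu$ for each $A\in\mathcal A$. If $F\ge0$ is a sum of functions of $t_A$, $A\in\mathcal A$, and $F\le1$ $\pi$-a.s., then $\|F\|_{L^\kappa(\nu)}\le C(d,H,\kappa)$ for every $\kappa<\infty$.
\end{lemma}

Let $\av^i_j$ average coordinate $i$ over the dyadic intervals of length $2^{-j}$, and let $\av_j$ do so in all coordinates. Under Assumption \ref{a:latent}, call the distinct non-empty sets $U_l$ the \emph{latent sets}, and let $O$ be the set of all other coordinates.

\begin{prop}\label{p:pot}
Suppose Assumptions \ref{a:smooth} and \ref{a:latent} hold. Fix any integer $J\ge0$. For each latent set $U$, fix a law $\mu_U$ with a level-$J$ step density, and let $\nu=\lambda_O\otimes\bigotimes_U\mu_U$. There are level-$J$ step functions $f_l(t_{W_l})$ such that:
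\begin{itemize}
\item[(a)] $\sum_lf_l\ge b$ on every level-$J$ cell of positive $\nu$-measure, and
\[
\sum_l\int f_l\,p_{V_l}\,d\nu\le\beta(\P)+C2^{-\alpha J};
\]
\item[(b)] $\|f_l\|_{L^\kappa(\nu)}\le C_\kappa$ for every $\kappa<\infty$;
\item[(c)] for each marginal block $l$, each $A\subseteq V_l$ with $|A|=m+1$, and $0\le j\le J$,
\[
\Big\|\prod_{i\in A}(1-\av_j^i)f_l\Big\|_1\le C2^{-\alpha j}.
\]
\end{itemize}
The constants do not depend on $J$, on the laws $\mu_U$, or on $\P\in\mathcal P(s,H)$.
\end{prop}

\begin{remark}
Part (c) explains \eqref{rho}. A potential can oscillate with constant amplitude in $m$ coordinates, and so can pick up the full error of an $m$-dimensional density estimate. An oscillation at scale $h$ in more than $m$ coordinates has average amplitude $O(h^\alpha)$. Part (b) makes the estimator's validity cheap: it limits what non-smooth distributions close to $\P$ can gain.
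\end{remark}

\subsection{Special case: optimal transport}

For two disjoint marginals of dimension $k=d/2$ on a product support with a Lipschitz cost, Corollary 1 of \citet{V25} needs no densities. Its exponent from above is at most $1/(d+2)$. To cover this case, add one more region to our list and adjust $\tau$ accordingly: the Wasserstein-1 ball of radius $N^2n^{-1/\max\{2,k\}}$ around $\P_{ln}$. The expected distance from $\P_{ln}$ to $\P_{V_l}$ is $O(n^{-1/\max\{2,k\}}\log n)$ \citep{FG}. By the bounded differences inequality, the balls therefore contain the true marginals with probability at least $1-n^{-2}$ for large $n$. Rounding bounded Lipschitz Kantorovich potentials up to step functions and using \eqref{hold} below gives
\[
0\le\hat\beta_n-\beta(\P)\le C(\log n)^2n^{-\min\{1/2,\,2/d\}}
\]
with probability at least $1-2n^{-2}$. This observation only combines the device of \citet{JLS} with known rates.

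\begin{thebibliography}{99}\small
\bibitem[Athey et al.(2020)]{ACI} Athey, S., R. Chetty and G. Imbens (2020). Combining experimental and observational data to estimate treatment effects on long term outcomes. arXiv:2006.09676.
\bibitem[Fournier and Guillin(2015)]{FG} Fournier, N. and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.
\bibitem[Galichon and Henry(2011)]{GH} Galichon, A. and M. Henry (2011). Set identification in models with multiple equilibria. \emph{Rev. Econ. Stud.} 78.
\bibitem[Gladkov et al.(2020)]{GKZ} Gladkov, N., A. Kolesnikov and A. Zimin (2020). The multistochastic Monge--Kantorovich problem. arXiv:2008.07926.
\bibitem[Hundrieser et al.(2024)]{HSM} Hundrieser, S., T. Staudt and A. Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60.
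\bibitem[Ji et al.(2023)]{JLS} Ji, W., L. Lei and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\bibitem[Liang(2019)]{L} Liang, T. (2019). On the minimax optimality of estimating the Wasserstein metric. arXiv:1908.10324.
\bibitem[Lin et al.(2026)]{LGBG} Lin, S., Z. Gao, J. Blanchet and P. Glynn (2026). Statistical inference in causal partial identification with smooth densities. arXiv:2602.20681.
\bibitem[Manole and Niles-Weed(2024)]{MNW} Manole, T. and J. Niles-Weed (2024). Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.} 34.
\bibitem[Niles-Weed and Berthet(2022)]{NWB} Niles-Weed, J. and Q. Berthet (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50.
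\bibitem[Niles-Weed and Rigollet(2022)]{NWR} Niles-Weed, J. and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28.
\bibitem[Tao(2006)]{T} Tao, T. (2006). A variant of the hypergraph removal lemma. \emph{J. Combin. Theory Ser. A} 113. arXiv:math/0503572.
\bibitem[Voronin(2025)]{V25} Voronin, A. (2025). Generalized optimal transport. arXiv:2507.22422, version of July 2025.
\bibitem[Voronin(2026)]{V26} Voronin, A. (2026). Generalized optimal transport. arXiv:2507.22422, version of December 2026.
\bibitem[Wu and Yang(2016)]{WY} Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62.
\end{thebibliography}

\appendix
\part*{Appendices}

The constant $C$ may change from line to line. We write $\beta=\beta(\P)$, and $b_j$ is the step function equal to the supremum of $b$ on each level-$j$ cell. In $\xi\otimes\lambda$, Lebesgue measure fills the missing coordinates. Appendix B does not use Appendix A.

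\section{Estimation}

\subsection{Proof of Theorem \ref{t:main}}

\paragraph{Step 1: the second fold.} Condition on the first fold. There are at most $L(N^2+1)2^{dJ}$ functions $\hat g^\sigma_l(u,\cdot)$. By Hoeffding's inequality and the choice of $\tau$, with probability at least $1-n^{-2}$ all of them satisfy
\[
|(\P'_{ln}-\P_{V_l})\hat g^\sigma_l(u,\cdot)|\le\tau\|\hat g_l^\sigma\|_\infty .
\]
On this event, the $\sigma$-th term in the definition of $\hat\beta_n$ lies between $\mathcal L(\hat g^\sigma)$ and $\mathcal L(\hat g^\sigma)+2\tau\sum_l\|\hat g^\sigma_l\|_\infty$. With \eqref{weak}, this proves (i). Say that $\sigma$ \emph{covers} if $\P_{V_l}\in\CC_l^\sigma$ for all $l$. In that case $\inf\RR_\sigma\ge\beta$ is finite, so on the same event
\begin{equation}\label{hold}
\beta\le\hat\beta_n\le\inf_g\RR_\sigma(g)+1/n\qquad\text{for every $\sigma$ that covers.}
\end{equation}

\paragraph{Step 2: proof of (ii).} The kernels are bounded and H\"older. So, up to an error $1/n$, the supremum defining $\CC_l^0$ is a maximum over $n^{O(1)}$ pairs $(w,u)$. By Hoeffding's inequality, $\sigma=0$ fails to cover with probability at most $n^{O(1)}e^{-N^2/C}$, which is at most $n^{-2}$ for $n\ge n_0$.

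Suppose that it covers. Take $\gamma\ge1$ and $\|x\|\le\gamma$, and put
\[
c=\max_{t\in\T}\{b(t)-\langle a(t),x\rangle\},\qquad\tilde g_l(t)=\langle a_l(t),x_l\rangle+c/L .
\]
Then $\sum_l\tilde g_l\ge b$ on $\T$ and $\|\tilde g_l\|_\infty\le C\gamma$. Also $Q\tilde g_l(u,\cdot)\le c/L+2\gamma N/\sqrt n$ for all $Q\in\CC^0_l$ and all $u$. Replacing $\tilde g_l$ by its supremum on each level-$J$ cell increases it by at most $C\gamma/n$ and gives a certificate $g$. Thus $\RR_0(g)\le c+C\gamma N/\sqrt n$. Take the infimum over $x$ and $\gamma$ in \eqref{hold}.

\paragraph{Step 3: a smooth region covers.} From now on Assumption \ref{a:smooth} holds. For $n\ge n_0$, choose $\sigma\in\Sigma$ with $s/2\le s-1/N<\sigma\le s$. Then $\|p_{V_l}\|_{C^\sigma}\le CH\le N$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$,
\[
|\P_{ln}(R)-\P_{V_l}(R)|\le C\big(\sqrt{\lambda(R)N/n}+N/n\big)
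\]
for all $l$ and all rectangles with corners on the grid of mesh $1/n$. Any rectangle lies between two such rectangles whose volumes differ by at most $C/n$. So \eqref{rect} holds for $Q=\P_{V_l}$ when $n\ge n_0$, and $\sigma$ covers. We work on this event. For the density $q$ of any law in $\CC^\sigma_l$, the error $e=q-p_{V_l}$ satisfies
\begin{equation}\label{err}
\|e\|_{C^\sigma}\le2N,\qquad\Big|\int_Re\Big|\le2N^2\big(\sqrt{\lambda(R)/n}+1/n\big)\quad\text{for all rectangles }R .
\end{equation}

\paragraph{Step 4: the dual of $\RR_\sigma$.} Let $\mathcal Y_l$ be the set of level-$J$ step functions of the form
\begin{equation}\label{Y}
\mu_l(u)\,\av_Jq_{l,u}(v)+w_l(u,v).
\end{equation}
Here $\mu_l$ is a step probability density, each $q_{l,u}$ is the density of a law in $\CC_l^\sigma$ and depends only on the cell of $u$, and $\|w_l\|_1\le2\tau$. The densities in $\CC_l^\sigma$ form a convex set that is compact in the uniform norm. Hence $\mathcal Y_l$ is convex and compact, and the $l$-th term of $\RR_\sigma(g)$ equals $\max_{y_l\in\mathcal Y_l}\int g_ly_l$.

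By Sion's minimax theorem, $\inf_g\RR_\sigma(g)=\max_y\inf_g\sum_l\int g_ly_l$, where $g$ is subject to $\sum_lg_l\ge b_J$. The value is finite because $\sigma$ covers. Finite linear programming duality at a maximizer $y$ gives a measure $\pi\ge0$ with a level-$J$ step density, whose marginals $\pi_{W_l}$ have densities of the form \eqref{Y}, such that
\[
\inf_g\RR_\sigma(g)=\pi b_J\le\pi b+C/n .
\]
By \eqref{hold}, it remains to bound $\pi b$.

\paragraph{Step 5: proof of (iii).} Compare $e$ in \eqref{err} with its average over a cube of side $h=n^{-1/(2\alpha+d)}$. Since $nh^d=h^{-2\alpha}$ and $h^{-1/N}\le C$,
\[
\|e\|_\infty\le CNh^{\min\{\sigma,1\}}+CN^2(nh^d)^{-1/2}\le CN^2h^\alpha .
\]
Also $\|\av_Jp_{V_l}-p_{V_l}\|_\infty\le C/n$. So $\pi$ is a $(CN^2h^\alpha,2\tau)$-plan, and Proposition \ref{p:stab} gives (iii).

\paragraph{Step 6: pairing errors with potentials.}

\begin{lemma}\label{l:pair}
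Let $|V|\le k$, and let $f$ be a level-$J$ step function on $[0,1]^V$ with $\|f\|_1\le1$. Suppose that $\|\prod_{i\in A}(1-\av^i_j)f\|_1\le2^{-\alpha j}$ for all $j\le J$ and all $A\subseteq V$ with $|A|=m+1$. If $e$ satisfies \eqref{err}, then $|\int ef|\le CN^{2k+2}n^{-\rho}$.
\end{lemma}

\begin{proof}
Let $\mathbf p^i_j$ be the orthogonal projection, in coordinate $i$, onto piecewise polynomials of degree at most $\lceil s\rceil$ on the level-$j$ intervals, and let $\mathbf p^i_{-1}=0$. These operators are uniformly bounded on $L^1$ and $L^\infty$. For $\mathbf j\in\{0,\dots,J\}^V$, put $D_{\mathbf j}=\prod_i(\mathbf p^i_{j_i}-\mathbf p^i_{j_i-1})$ and $|\mathbf j|=\sum_ij_i$. The $D_{\mathbf j}$ are orthogonal projections and $f=\sum_{\mathbf j}D_{\mathbf j}f$. Hence
\begin{equation}\label{sum}
\Big|\int ef\Big|\le\sum_{\mathbf j}\|D_{\mathbf j}e\|_\infty\|D_{\mathbf j}f\|_1 .
\end{equation}
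Let $y$ be the largest entry of $\mathbf j$. Write the $(m+1)$-th largest as $\vartheta y$ with $\vartheta\in[0,1]$, taking $\vartheta=0$ if $|V|\le m$ or $y=0$.

If $\vartheta y\ge1$, let $A$ index the $m+1$ largest entries. Then $D_{\mathbf j}\av^i_{\vartheta y-1}=0$ for $i\in A$, so $D_{\mathbf j}f=D_{\mathbf j}\prod_{i\in A}(1-\av^i_{\vartheta y-1})f$. In all cases, therefore, $\|D_{\mathbf j}f\|_1\le C2^{-\alpha\vartheta y}$.

Taylor's theorem in a coordinate with $j_i=y$ gives $\|D_{\mathbf j}e\|_\infty\le CN2^{-\sigma y}$. Next, the kernel of $\mathbf p^i_j$ at a given point is supported on one level-$j$ interval and has total variation at most $C2^j$. So the kernel of $D_{\mathbf j}$ at a given point is a signed mixture, of total weight at most $C2^{|\mathbf j|}$, of indicators of rectangles of volume at most $C2^{-|\mathbf j|}$. By \eqref{err}, $\|D_{\mathbf j}e\|_\infty\le CN^2\sqrt{2^{|\mathbf j|}/n}$ when $2^{|\mathbf j|}\le n$. When $2^{|\mathbf j|}>n$, the same bound follows from the Taylor bound.

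We have $|\mathbf j|\le d_\vartheta y$, where $d_\vartheta=m+(k-m)\vartheta$. So each term of \eqref{sum} is at most $CN^2$ times
\[
2^{-\alpha\vartheta y}\min\big\{2^{-\sigma y},\ 2^{d_\vartheta y/2}n^{-1/2}\big\}.
\]
If $d_\vartheta\le2\alpha\vartheta$, this is at most $n^{-1/2}\le n^{-\rho}$. Otherwise its maximum over real $y$ occurs where the two branches meet, and equals $n^{-(\sigma+\alpha\vartheta)/(2\sigma+d_\vartheta)}$. This exponent is a ratio of affine functions of $\vartheta$, so it is smallest at $\vartheta=0$ or $\vartheta=1$. It is thus at least $\rho-C/N$, and $n^{C/N}$ is bounded. Finally, \eqref{sum} has at most $(J+1)^k$ terms.
\end{proof}

\paragraph{Step 7: proof of (iv).} Let $\pi$ be as in Step 4. Its mass is within $2\tau$ of $1$. Apply Proposition \ref{p:pot} with $\mu_U=\pi_U/\pi(\T)$, so that $\pi\ll\nu$. Let $\pi_l$ be the density of $\pi_{W_l}$ with respect to $\nu_{W_l}$, and put $\bar q_l(u,v)=\av_Jq_{l,u}(v)\in[0,N]$. By \eqref{Y}, $\|\mu_l-\mu_{U_l}\|_1\le4\tau$ for each independence block. Hence $\|\pi_l-\bar q_l\|_{L^1(\nu)}\le6\tau$ for all $l$.

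Define $\pi'=\min\{1,\min_l\bar q_l/\pi_l\}\,\pi$. The mass removed is at most $\sum_l\int(\pi_l-\bar q_l)^+d\nu\le6L\tau$. The deficits $w'_l=\bar q_l-\pi'_l$ satisfy $0\le w_l'\le N$ and $\|w'_l\|_{L^1(\nu)}\le C\tau$. Since the $f_l$ are level-$J$ step functions, part (a) of the proposition gives
\begin{align*}
\pi b&\le C\tau+\sum_l\int f_l\,\pi'_l\,d\nu\\
&\le\beta+C\tau+\sum_l\int f_l\,(q_{l,u}-p_{V_l})\,d\nu+\sum_l\int|f_l|\,w'_l\,d\nu .
\end{align*}
By part (b) and H\"older's inequality, the last sum is at most $C_\kappa N\tau^{1-1/\kappa}$. This is at most $Cn^{-1/2+\eta}$ for large $\kappa$.

Each term of the first sum is at most $CN^{2k+2}n^{-\rho}$. For a marginal block this follows from Lemma \ref{l:pair} and parts (b) and (c). For an independence block $|V_l|\le m$, so the condition on mixed differences in Lemma \ref{l:pair} is vacuous. Apply the lemma to $f_l(u,\cdot)/\|f_l(u,\cdot)\|_1$, integrate over $u\sim\mu_{U_l}$, and use part (b). The exceptional events of Steps 1--3 have total probability at most $3n^{-2}$. \qed

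\subsection{Proof of Theorem \ref{t:lower}}

Suppose first that (a) holds with $m=0$, so that $\rho=1/2$. Take an identified coordinate $i$, the cost $b=t_i$, and the densities $1$ and $1+n^{-(1+\eta)/2}(2t_i-1)$. The total variation distance between the two experiments tends to zero, while the values of $\beta$ differ by $n^{-(1+\eta)/2}/6$. This proves the claim.

Otherwise, let $r$ be a large prime and $\delta=c_0r^{-s}$. If (a) holds, put $D=m$ and $\epsilon_r=\delta$. If not, put $D=k$ and $\epsilon_r=\delta r^{-\alpha}$. Let $M=r^D$. In Steps 1 and 2 we construct a cost and densities
\[
p_\theta=1+\delta\sum_{\mathbf i\in\{0,\dots,r-1\}^D}\theta_{\mathbf i}\psi_{\mathbf i},\qquad\theta\in[-1,1]^M .
\]
The functions $\psi_{\mathbf i}$ are bounded by $1$, have mean zero and depend only on identified coordinates. They are supported on the boxes of a partition of the cube into $M$ boxes of equal volume, and their derivatives of order $j$ are $O(r^j)$. So $\P_\theta\in\mathcal P(s,H)$ for small $c_0$. With $|\theta|_\kappa=(M^{-1}\sum|\theta_{\mathbf i}|^\kappa)^{1/\kappa}$, we show that
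\begin{equation}\label{sand}
-C\epsilon_r|\theta|_{3/2}\le\beta(\P_\theta)\le-C^{-1}\epsilon_r|\theta|_1 .
\end{equation}

\paragraph{Step 1: the overlap term.} We choose a set $A$ of size $m$ and two further coordinates, whose values we call $y$ and $u$. If $m=|I\cap I'|$, take $A=I\cap I'$, with $y$ in $I\setminus I'$ and $u$ in $I'\setminus I$. If instead $m=|V_l|$ with $V_l\subsetneq I$, take $A=V_l$, with $y$ in $I\setminus V_l$ and $u$ in $U_l$. By the definition of $m$ and Assumption \ref{a:latent}, no block contains all these $m+2$ coordinates.

Write $z=t_A$ and $\tilde y=y+\sum_iz_i$. Let $\psi\in C_c^\infty((0,1)^m)$ be non-zero, bounded by $1$ and odd under $z_1\mapsto1-z_1$. Put $\omega(x)=\cos(2\pi x)$, and define
\[
\xi(z)=\delta\sum_{\mathbf i}\theta_{\mathbf i}\psi(rz-\mathbf i),\qquad p_\theta=1+\xi(z)\,\omega(\tilde y),\qquad b=-d^{-1}\dist(\tilde y-u,\mathbb Z).
\]
Under any law in $\Pi(\P_\theta)$, the pair $(z,y)$ has density $p_\theta$, and $z$ is uniform and independent of $u$. Since $\int\sgn\xi=0$,
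\[
\E\big[\sgn\xi(z)\,(\omega(\tilde y)-\omega(u))\big]=\tfrac12\|\xi\|_1=\tfrac12\delta\|\psi\|_1|\theta|_1 .
\]
The integrand is at most $-Cb$. This gives the upper bound in \eqref{sand}.

Let $\pi^0$ make all coordinates other than $u$ independent and uniform, with $u=\tilde y\bmod1$. Every block is uniform under $\pi^0$, and $\pi^0b=0$. Apply Proposition \ref{p:pot} to $\P_\theta$ with $\nu=\lambda$. By parts (a) and (b) with $\kappa=3$,
\[
0=\pi^0b\le\sum_l\int f_l\,d\lambda\le\beta(\P_\theta)+C2^{-\alpha J}+C\|p_\theta-1\|_{L^{3/2}} .
\]
Letting $J\to\infty$ gives the lower bound in \eqref{sand}.

\paragraph{Step 2: the size term.} Fix $I\in\mathcal I$ with $|I|=k$. If another identified set has size $k$, call it $I'$. If not, some independence block has $|W_l|\ge k$. Among the blocks with the same $U_l$, choose one with the largest $|V_l|$, and take $V_l\subset I'\subseteq W_l$ with $|I'|=k$. Put $B=I\cup I'$. In both cases, every block other than $(\emptyset,I)$ meets $B$ in at most $k$ coordinates and does not contain $I$.

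We use a maximum distance separable code. Let $G$ be an integer $|B|\times k$ matrix whose $I$-rows form the identity and all of whose $k\times k$ minors are non-zero. A generic choice has this property. Let $G'$ consist of the $I'$-rows, and take $r$ so large that it divides no minor. Let $\pi^0$ be the law of $Gx\bmod1$ for uniform $x\in[0,1)^k$. Any $k$ coordinates are jointly uniform under $\pi^0$. The same holds for $G\mathbf i\bmod r$ when $\mathbf i$ is uniform. Define
\[
\Gamma=\big\{r^{-1}\big((G\mathbf i\bmod r)+(Gx\bmod1)\big):\ \mathbf i,\ x\big\},\qquad b=-\dist(t_B,\Gamma)^\alpha .
\]

Choose a non-zero $\phi'\in C_c^\infty((0,1)^{I'})$ that integrates to zero in each coordinate, with support disjoint from the closed null set $G'(\partial[0,1]^k)\bmod1$. Then $\phi(x)=\phi'(G'x\bmod1)$ is a non-zero element of $C_c^\infty((0,1)^k)$. Extend both functions by zero. Let $\psi$ be the positive multiple of $(-1)^k\partial_1^2\cdots\partial_k^2\phi$ with $\|\psi\|_\infty=1$. It integrates to zero in each coordinate, and integration by parts gives $\int\phi\psi>0$. Set $\psi_{\mathbf i}(t)=\psi(rt_I-\mathbf i)$. Under $\P_\theta$, every marginal that does not contain $I$ is uniform.

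For the lower bound in \eqref{sand}, draw $\mathbf i$ uniformly and then draw $w\in[0,1]^B$ from
\[
(1-\delta|\theta_{\mathbf i}|)\,\pi^0+\delta\big(|\theta_{\mathbf i}|+\theta_{\mathbf i}\psi(w_I)\big)\,dw .
\]
Put $t_B=r^{-1}((G\mathbf i\bmod r)+w)$, and let the other coordinates be independent and uniform. Then $t_I$ has density $p_\theta$ and every other block is uniform, so this law is in $\Pi(\P_\theta)$. It leaves $\Gamma$ with probability at most $\delta|\theta|_1$, and by a distance of at most $1/r$. Thus $\beta(\P_\theta)\ge-\epsilon_r|\theta|_1\ge-\epsilon_r|\theta|_{3/2}$.

For the upper bound, put
\[
\Phi(t)=\sum_{\mathbf i}\sgn(\theta_{\mathbf i})\big[\phi(rt_I-\mathbf i)-\phi'\big(rt_{I'}-(G'\mathbf i\bmod r)\big)\big].
\]
The map $\mathbf i\mapsto G'\mathbf i\bmod r$ is a bijection, so $\Phi$ vanishes on $\Gamma$. It is bounded by $C$ and is $Cr$-Lipschitz, so $|\Phi|\le-Cr^\alpha b$. Under any $\pi\in\Pi(\P_\theta)$ the terms in $\phi'$ have mean zero, because either $t_{I'}$ is uniform, or $t_{V_l}$ is uniform and independent of $t_{U_l}$. Hence $\pi\Phi=\delta|\theta|_1\int\phi\psi$, which proves the upper bound.

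\paragraph{Step 3: priors.} Fix an integer $K>2(1+\eta)/\eta$. For $R>1$ and $0\le i\le K$, put $y_i=1+iR$ and $w_i=2^{1-K}\binom Ki$. Let $\Lambda_1$ put mass $w_i/(2y_i)$ on each of $\pm\sqrt{y_i}$ for even $i$, and the remaining mass on $0$. Define $\Lambda_0$ in the same way with odd $i$. The two laws are symmetric, and $\sum_i(-1)^iw_iy_i^{j-1}=0$ for $1\le j\le K$. So their first $K$ moments agree. Moreover,
\[
\int|x|\,d\Lambda_1\ge2^{1-K},\qquad\Big(\int|x|^{3/2}d\Lambda_0\Big)^{2/3}\le R^{-1/6}.
\]
Fix a large $R$, rescale both laws to $[-1,1]$ by a common factor, and draw the $\theta_{\mathbf i}$ independently. By \eqref{sand} and the law of large numbers, there is $c>0$ such that, with probability tending to one as $r\to\infty$,
\begin{equation}\label{sep}
\beta(\P_\theta)\le-3c\epsilon_r\ \text{ under }\Lambda_1,\qquad\beta(\P_\theta)\ge-c\epsilon_r\ \text{ under }\Lambda_0 .
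\end{equation}

\paragraph{Step 4: the priors cannot be distinguished.} Take $r\asymp n^{(1+\eta)/(2s+D)}$ and $n'=2n|\mathcal I|$. The assignment of the $n'$ draws to the $M$ boxes has a law that does not depend on $\theta$. Given this assignment, the boxes are independent under either prior. The $n_{\mathbf i}$ draws in box $\mathbf i$ have density $\int\prod_j(1+\delta x\psi_{\mathbf i}(T_j))\,d\Lambda(x)$ with respect to the uniform law. Expand the product and use orthogonality and the matching moments. The squared $L^2$ distance between the two densities is then at most $4\sum_{j>K}\binom{n_{\mathbf i}}j\delta^{2j}$.

Since $\E\binom{n_{\mathbf i}}j\le(n'/M)^j$ and $n'\delta^2/M\asymp n^{-\eta}$, the total variation distance between the two mixtures is at most
\[
M\Big(\sum_{j>K}(n'\delta^2/M)^j\Big)^{1/2}\le Cn^{1+\eta-\eta K/2}\to0 .
\]
Given any estimator, consider the test that compares it with $-2c\epsilon_r$. Its two error probabilities sum to at least $1-o(1)$. By \eqref{sep}, under one of the priors the estimator errs by at least $c\epsilon_r$ with probability at least $1/2-o(1)$. Finally, $c\epsilon_r\asymp n^{-(1+\eta)\rho}$, which exceeds $n^{-\rho-\eta}$ for large $n$. \qed

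\section{Bias characterization}

Replacing $\P$ by the law in Assumption \ref{a:smooth}.iii changes neither $\Pi(\P)$ nor the marginals $\P_{V_l}$. So we suppose that $\P$ itself has density $p\in[H^{-1},H]$.

\subsection{Proof of Proposition \ref{p:stab}}

The mass of $\pi$ is within $\epsilon$ of $1$. So we may assume that $\delta\le1$ and, after adding a constant, that $b\ge0$. For a finite signed measure $\chi$, put $e_l(\chi)=\chi_{W_l}-\chi_{U_l}\otimes\P_{V_l}$. Call $S$ \emph{admissible with mean $c$} if
\[
S=c+\sum_lg_l(t_{U_l},t_{V_l})\ge0,
\]
where the $g_l$ are bounded and $\P_{V_l}g_l(u,\cdot)=0$ for all $u$. Write $S_A(t_A)=\int S\,dt_{A^c}$. Steps 1 and 2 use the bounds on $p$ but not its smoothness.

\paragraph{Step 1: a linear correction.} We claim that, for admissible $S$ and every $\chi$,
\begin{equation}\label{lin}
|\chi S-c\,\chi(\T)|\le C\sum_l\sum_{A\subseteq W_l}\int S_A\,d|e_l(\chi)| .
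\end{equation}
We modify $\chi$ into a signed measure $\chi'$ of the same mass that satisfies
\begin{equation}\label{cond}
\chi'_A=\chi'_{A\cap U_l}\otimes\P_{A\cap V_l}\qquad\text{for all $l$ and all $A\subseteq W_l$.}
\end{equation}
This is automatic when $A\cap V_l=\emptyset$. Start from $\chi'=\chi$ and treat the sets $A$ in order of increasing size. When $A$ is reached, take $l$ with $A\subseteq W_l$ and $A\cap V_l\ne\emptyset$, if there is one. Let $\xi$ be the left side of \eqref{cond} minus the right side. By the earlier steps, all marginals of $\xi$ on proper subsets of $A$ vanish.

The defect $\xi$ does not depend on the choice of $l$. Indeed, let $l'$ be another choice and put $A_0=A\cap U_l\cap U_{l'}$. Apply \eqref{cond} to the smaller set $A\cap U_l$ and the block $l'$, and use $T_{U_l}\perp T_{V_l}$ under $\P$. This gives
\[
\chi'_{A\cap U_l}\otimes\P_{A\cap V_l}=\chi'_{A_0}\otimes\P_{A\cap U_l\cap V_{l'}}\otimes\P_{A\cap V_l}=\chi'_{A_0}\otimes\P_{A\setminus A_0},
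\]
which is symmetric in $l$ and $l'$. Now subtract $\xi\otimes\lambda$ from $\chi'$. This enforces \eqref{cond} for $A$ and changes no marginal on a set that does not contain $A$.

To bound the corrections, put $\Xi=\sum_l\sum_{A\subseteq W_l}|e_l(\chi)|_A\otimes\lambda$. Then $\Xi_B\otimes\lambda\le2^d\,\Xi$ for every $B$. If $|\chi'-\chi|\le C\,\Xi$ before a step, then
\[
|\xi|\otimes\lambda\le\Xi+C\,\Xi_A\otimes\lambda+CH\,\Xi_{A\cap U_l}\otimes\lambda\le C'\,\Xi .
\]
By induction, $|\chi'-\chi|\le C\,\Xi$ at the end. At that point $e_l(\chi')=0$ for all $l$, so $\chi'S=c\,\chi(\T)$. Since $S\ge0$, \eqref{lin} follows.

\paragraph{Step 2: approximate plans.} We claim that if $S$ is admissible and $\pi$ is a $(\delta,\epsilon)$-plan with $\delta\le C$ and $\epsilon\le1$, then
\begin{equation}\label{plan}
\pi S\le c+C(c\delta+\epsilon\|S\|_\infty).
\end{equation}
Note that $0\le c=\P S\le\|S\|_\infty$. Since $\|\pi_{U_l}-\mu_l\|_1\le\epsilon$, we can write $\pi_{W_l}=\pi_{U_l}(du)\,q_{l,u}(v)\,dv+w_l$ with $\|w_l\|_1\le2\epsilon$.

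Put $X_B=\int S_B\,d\pi$ and $\chi=\pi_B\otimes\P_{B^c}$, so that $X_B\le H\chi S$. If $B\subseteq U_l$, then $e_l(\chi)=0$. Otherwise, since $p$ and $q_{l,u}$ are bounded, $|e_l(\chi)|$ is at most $C\,\pi_{B\cap U_l}\otimes\lambda$ plus a measure of mass at most $C\epsilon$. The integral of $S_A$ against $\pi_{B\cap U_l}\otimes\lambda$ is $X_{A\cap B\cap U_l}$, and $B\cap U_l\subsetneq B$. Thus \eqref{lin} gives
\[
X_B\le C\Big(c+\epsilon\|S\|_\infty+\sum_{B'\subsetneq B}X_{B'}\Big).
\]
By induction on $|B|$, $X_B\le C(c+\epsilon\|S\|_\infty)$ for all $B$. Now apply \eqref{lin} to $\chi=\pi$, for which $|e_l(\pi)|\le\delta\,\pi_{U_l}\otimes\lambda+|w_l|$. This proves \eqref{plan}.

\paragraph{Step 3: conclusion.} By \eqref{delta}, there are admissible functions $S=c+\langle a(\cdot),x\rangle\ge b$ with $c$ arbitrarily close to $\beta$. So \eqref{plan} proves the proposition when $\epsilon=0$.

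Let $\epsilon>0$, fix $j\ge0$, and let $\bar\P$ have density $\av_jp$. It satisfies the independence restrictions and the same density bounds, and $\|\av_jp_{V_l}-p_{V_l}\|_\infty\le C2^{-\alpha j}$. Maximize $\bar\pi b_j$ over the laws $\bar\pi\in\Pi(\bar\P)$ with a level-$j$ step density. This is a feasible finite linear program. Its dual gives a level-$j$ step function $S\ge b_j$ that is admissible for $\bar\P$, with mean $c$ equal to the optimal value.

The maximizer is a $(C2^{-\alpha j},0)$-plan for $\P$, so $c\le\beta+C2^{-\alpha j}$ by the case already proved. Since $S\ge0$ and $\bar\P S=c$, we have $\|S\|_\infty\le H2^{dj}c$. Finally, $\pi$ is a $(\delta+C2^{-\alpha j},\epsilon)$-plan for $\bar\P$. Applying \eqref{plan} under $\bar\P$ gives
\[
\pi b\le\pi S\le\beta+C(\delta+2^{-\alpha j}+\epsilon2^{dj}).
\]
Choose $2^{-j}\asymp\epsilon^{1/(\alpha+d)}$. \qed

\subsection{Proof of Lemma \ref{l:int}}

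We need the following form of the hypergraph removal lemma.

\begin{lemma}\label{l:rem}
For every $d$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $\nu$ be a product of at most $d$ probability measures with full support on finite sets. Let $\mathcal B$ be a family of sets of coordinates, and for $B\in\mathcal B$ let $Y_B$ be an event determined by $t_B$. If $\nu(\bigcap_BY_B)\le\delta$, then there are events $Z_B$ determined by $t_B$ with $\nu(Z_B)\le\epsilon$ and $\bigcap_BY_B\subseteq\bigcup_BZ_B$.
\end{lemma}

For uniform measures and sets $B$ of equal size, this is Theorem 1.13 of \citet{T}, with $Z_B=E_B\setminus E'_B$ in his notation. The sizes can be made equal by adding one-point factors. For general weights, approximate each factor within a ratio of $2$ by rational weights, split each point into equally likely copies, and apply the uniform case. Then put $t_B$ in $Z_B$ if at least a fraction $2^{-d}$ of its copies was removed. The covering property is kept because $|\mathcal B|\le2^d$, and all measures change by factors that depend only on $d$.

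\paragraph{Step 1: normalization.} Put $F_A=\E_\nu[F\mid t_A]\ge0$ for $A\in\mathcal A$. The Hoeffding decomposition reads
\[
F=\sum_{B\in\mathcal A}h_B,\qquad h_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}F_A .
\]
Since $\kappa$ is arbitrary, it suffices to bound $x^\kappa\nu(F_A\ge x)$ uniformly in $A\in\mathcal A$ and $x>0$, for each $\kappa\ge2$. We may assume $F\not\equiv0$. The maximum is attained at some $(A_*,x_*)$, and it suffices to bound $x_*$.

We have $F_\emptyset\le H\int Fp\,d\nu=H\pi F\le H$. Replace $F$ by $F/x_*$, and put $\omega=\nu(F_{A_*}\ge1)>0$. Then
\begin{equation}\label{tail}
\nu(F_A\ge x)\le\omega x^{-\kappa}\ \text{ for all }A,x;\qquad F_\emptyset\le H/x_*;\qquad F\le H/x_*\ \ \pi\text{-a.s.}
\end{equation}
Any event determined by some $t_A$, $A\in\mathcal A$, has $\pi$-measure at most $H$ times its $\nu$-measure. In particular, $M=\sum_B|h_B|$ satisfies $\pi(M\ge x)\le C\omega x^{-\kappa}$. Steps 2--4 prove the following claim.

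\medskip\noindent\emph{Claim. For each $y\in(0,1)$ there is $y'\in(0,y)$, depending only on $y,d,H,\kappa$, with this property. If $H/x_*\le y'$, then for every $A\in\mathcal A$ the event}
\[
G_A=\{F_A>y,\ \ F_B\le y'\text{ for all }B\subsetneq A\}
\]
\emph{has $\nu(G_A)\le4^{-d}\omega/2$.}\medskip

The claim implies the lemma. Put $y_0=1/2$ and $y_{i+1}=y_i'$, and suppose that $H/x_*\le y_{2^d}$. Take a point where $F_{A_*}\ge1$. One of the $2^d$ intervals $(y_{i+1},y_i]$, $0\le i<2^d$, contains none of the values $F_B$, $B\subsetneq A_*$. Let $A\subseteq A_*$ be minimal with $F_A>y_i$. The point then lies in the event $G_A$ for $y=y_i$. There are at most $4^d$ pairs $(i,A)$, so $\omega\le\omega/2$, which is false. Hence $x_*<H/y_{2^d}$.

\paragraph{Step 2: active sets.} Fix a small $\zeta\in(0,y)$. We choose thresholds $\zeta=z_d>z_{d-1}>\dots>z_0>0$ in this order, each small enough in terms of the earlier ones, and set $y'=z_0$. The constants $C$ below depend only on $d,H,\kappa$.

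Call $A\in\mathcal A$ \emph{active} at $t$ if $F_A(t)>z_{|A|}$. The empty set is never active. Let $X_A$ be the event that $A$ is active and none of its proper subsets is. It is determined by $t_A$, it contains $G_A$, and $\nu(X_A)\le\omega z_{|A|}^{-\kappa}$. Put $S_A=\sum_{B\in\mathcal A,\,B\supseteq A}h_B$. On $X_A$, for $B\not\supseteq A$, we have $\E_\nu[F_B\mid t_A]=F_{A\cap B}\le z_{|A|-1}$. Therefore
\begin{equation}\label{star}
\E_\nu\big[\,|F-S_A|\ \big|\ t_A\big]\le4^dz_{|A|-1}\qquad\text{on }X_A .
\end{equation}

\paragraph{Step 3: exceptional events.} We show that each of the following events has $\pi$-measure at most $C\zeta\omega$.

(E1) The event $M>1/\zeta$. This follows from the tail bound on $M$.

(E2) The event $X_A\cap X_{A'}$, where $A\ne A'$ and $A\cup A'\in\mathcal A$. It is empty if one set contains the other. Otherwise, let $|A|\le|A'|$. Markov's inequality given $t_A$ bounds its $\nu$-measure by $\omega z_{|A|}^{-\kappa}\,z_{|A|-1}/z_{|A|}$. This is at most $\zeta\omega$ for small $z_{|A|-1}$. The event is determined by $t_{A\cup A'}$, so the bound transfers to $\pi$.

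(E3) The event $X_A\cap\{M\le1/\zeta\}\cap\{S_A<-2\zeta\}$. Fix $t_A\in X_A$. Since $F\ge0$, \eqref{star} gives
\[
\nu(S_A<-\zeta\mid t_A)\le4^dz_{|A|-1}/\zeta .
\]
Cut $[-1/\zeta,1/\zeta]$ into intervals of length at most $2^{-d}\zeta$. A \emph{bad pattern} assigns an interval to each $B\in\mathcal A$ with $B\supseteq A$, in such a way that some selection of one value from each interval has sum below $-2\zeta$. Every selection then has sum below $-\zeta$. The number of patterns is bounded in terms of $d$ and $\zeta$, and every point of (E3) realizes a bad pattern.

For a bad pattern, let $Y_B$ be the event that $h_B$ lies in its interval. Then $\nu(\bigcap_BY_B\mid t_A)\le4^dz_{|A|-1}/\zeta$. Given $\epsilon>0$, take $z_{|A|-1}$ so small that Lemma \ref{l:rem} applies in the coordinates outside $A$. It covers $\bigcap_BY_B$ by events determined by $t_{B\setminus A}$, each of conditional measure at most $\epsilon$. For each $B$, take the union of these events over $t_A\in X_A$. The result is determined by $t_B$ and has $\nu$-measure at most $\epsilon\nu(X_A)$. So its $\pi$-measure is at most $H\epsilon\omega z_{|A|}^{-\kappa}$. Sum over $B$ and over bad patterns, and choose $\epsilon$ small in terms of $\zeta$ and $z_{|A|}$.

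Let $Z$ be the union of all these events. Then $\pi(Z)\le C\zeta\omega$, and since $\kappa\ge2$,
\begin{equation}\label{Z}
\int_ZM\,d\pi\le\zeta^{-1/2}\pi(Z)+\int_{\zeta^{-1/2}}^\infty C\omega x^{-\kappa}\,dx\le C\omega\sqrt\zeta .
\end{equation}

\paragraph{Step 4: proof of the claim.} Fix $t\notin Z$. By (E2), no $B\in\mathcal A$ contains two different sets $A$ with $t\in X_A$. If $B$ contains none, then it has no active subset, and $|h_B(t)|\le2^d\zeta$. Hence
\[
\Big|F(t)-\sum_{A:\ t\in X_A}S_A(t)\Big|\le4^d\zeta .
\]
By (E1) and (E3), every term of this sum is at least $-2\zeta$. By \eqref{tail}, $F\le\zeta$ $\pi$-a.s. So $S_A\le C\zeta$ $\pi$-a.s.\ on $X_A\setminus Z$. With \eqref{Z}, this gives
\[
\int_{G_A}S_A\,d\pi\le C\zeta\,\nu(G_A)+C\omega\sqrt\zeta .
\]
On the other hand, $\mathbf 1_{G_A}S_A$ is a sum of functions of $t_B$, $B\in\mathcal A$. So it has the same integral under $\pi$ and under $p\nu$. By $F\ge0$ and \eqref{star},
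\[
\int_{G_A}S_A\,d\pi=\int_{G_A}S_A\,p\,d\nu\ge(y/H-C\zeta)\,\nu(G_A).
\]
Thus $(y/H-C\zeta)\,\nu(G_A)\le C\omega\sqrt\zeta$. Taking $\zeta$ small enough proves the claim. \qed

\subsection{Proof of Proposition \ref{p:pot}}

View $\nu$ as a product of at most $d$ finite spaces of level-$J$ cells. There is one factor for each coordinate in $O$ and one for each latent set, and null cells are discarded. Each $W_l$ is a union of factors. Maximize $\pi b_J$ over the measures $\pi\ge0$ with a level-$J$ step density with respect to $\nu$ whose $W_l$-marginals have density $\av_Jp_{V_l}$ for all $l$. This finite linear program is feasible, as $(\av_Jp_O)\nu$ shows. Let $\pi^*$ be a solution. Duality gives a sum $F$ of step functions of the $t_{W_l}$ with $F\ge b_J$, and with $F=b_J$ $\pi^*$-a.s.

\paragraph{Parts (a) and (b).} Apply Lemma \ref{l:int} to $(F+H)/(2H)$, with $\mathcal A$ the family of sets of factors contained in some $W_l$. It bounds $\|F\|_{L^\kappa(\nu)}$. Assign each term of the Hoeffding decomposition of $F$ to one block that contains its variables, and let $f_l$ be the sum of the terms assigned to block $l$. Conditional expectations are contractions, so (b) holds. The law $\pi^*$ is a $(C2^{-\alpha J},0)$-plan for $\P$. By Proposition \ref{p:stab},
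\[
\sum_l\int f_l\,p_{V_l}\,d\nu=\pi^*F=\pi^*b_J\le\beta+C2^{-\alpha J},
\]
which proves (a).

\paragraph{Part (c).} Obtain $\pi^j$ from $\pi^*$ by applying $\prod_{i\in O}\av^i_j$ to its density. This moves mass by at most $2^{-j}$, and the $W_l$-marginal of $\pi^j$ has density $\av_jp_{V_l}$. Since $F\ge b_J$ and $\pi^*F=\pi^*b_J$,
\[
\int|F-b_J|\,d\pi^j=\sum_l\int f_l\,(\av_jp_{V_l}-\av_Jp_{V_l})\,d\nu+(\pi^*-\pi^j)b_J\le C2^{-\alpha j}.
\]
Here we used (b) and the $\alpha$-H\"older continuity of $b$ and $p_{V_l}$.

Put $R=\prod_{i\in A}(1-\av^i_j)$. The density of $\pi^j$ is constant on level-$j$ intervals in each coordinate of $A$. So $R$ has norm at most $2^{m+1}$ on $L^1(\pi^j)$. Also $|Rb_J|\le C2^{-\alpha j}$. Therefore $\int|RF|\,d\pi^j\le C2^{-\alpha j}$.

By the definition of $m$ and Assumption \ref{a:latent}, no block other than $l$ contains $A$. So $R$ annihilates every $f_{l'}$ with $l'\ne l$, and $RF=Rf_l$. This function depends only on $t_{V_l}$, whose density under $\pi^j$ is at least $1/H$. Hence $\|Rf_l\|_1\le C2^{-\alpha j}$. \qed

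\end{document}
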